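# Sparse coding of arbitrary data with matrix-valued codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse coding learns bases by minimizing a nonconvex $L_1$-regularized least squares objective. In this paper, we show that this objective can be approximated globally, on every data set and for every penalty, if the coefficient vector is replaced by a symmetric matrix whose eigenvalues are penalized. For $k$-dimensional inputs and any $t\ge1$, one semidefinite program finds a model with code matrices of order at most $3k^t$. Its objective is within a factor $((n+k)\sqrt k)^{1/(2t-1)}$ of the optimum over $n$ ordinary bases, and even of the optimum over matrix models of order $n$. For $n$ polynomial in $k$, this gives a factor $k^\delta$ in polynomial time and a factor $1+\epsilon$ in quasi-polynomial time. We prove that statistical query algorithms producing polynomial-size models need resources $k^{\Omega(1/\delta)}$ to reach the factor $k^\delta$, which matches our exponent up to a constant. We also apply the method to compression. At any fixed accuracy, inputs with $r$-sparse codes of bounded norm in $n$ unknown bases can be encoded in $O(r\log(en/r))$ bits, and learning takes polynomial time when $n/r$ is bounded. The algorithm does not return ordinary bases.

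## 1 Introduction

Sparse coding describes each input by a few elements of a basis set learned from unlabeled data [2]. Lee, Battle, Raina and Ng [1] made large overcomplete basis sets practical by solving the two convex subproblems quickly, one for the coefficients and one for the bases. The joint problem is not convex, and their analysis does not bound the quality of the final answer.

Most later guarantees assume that the data come from hidden bases with random coefficients. For arbitrary data, the polynomial-time algorithm of Bhaskara and Tai [4] squares the number of active bases. Its guarantee is therefore empty once more than $\sqrt k$ bases are active in dimension $k$.

In this paper, we obtain a global guarantee at every sparsity level, with no assumption on the bases, the coefficients or the noise. We enlarge the model so that a code is a matrix and sparsity means low rank, as in the semidefinite regularizers of Soh and Chandrasekaran [3]. Inference remains convex, and the standard noise rejection and denoising bounds still hold. Up to a small factor, the objective is a convex function of certain moments of the model. For matrix models, it suffices to constrain these moments by simple matrix inequalities, and every solution of the inequalities yields a model by an explicit formula.

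This gives the approximation algorithm of Section 3, and Section 4 extends its guarantee to new inputs. Section 5 shows that its trade-off between time and accuracy is optimal among statistical query algorithms, up to a constant in the exponent. Section 6 gives the application to compression.

## 2 Preliminaries

Let $x_1,\dots,x_m\in\mathbb R^k$ be nonzero inputs, with $k\ge2$, and let $\beta>0$. After rescaling, the problem studied in [1] is

$$\text{minimize}_{B,\{s_i\}}\quad\sum_{i=1}^m \tfrac12\|x_i-Bs_i\|^2+\beta\|s_i\|_1\qquad\text{subject to}\quad\|b_j\|\le1,\ j=1,\dots,n, \tag{1}$$

where the bases $b_j$ are the columns of $B$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For a symmetric matrix $Z$, we write $\|Z\|_p$ for the $L_p$ norm of its eigenvalues.

A *matrix dictionary of order $N$* is a tuple $V=(V_1,\dots,V_k)$ of symmetric $N\times N$ matrices with

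$$\sum_{l=1}^k V_l^2\preceq I. \tag{2}$$

Set $V(y)=\sum_l y_lV_l$. A code is a symmetric matrix $Z$, and its reconstruction is $V^*(Z)=(\operatorname{tr}V_lZ)_{l=1}^k$. Thus $\langle V^*(Z),y\rangle=\operatorname{tr}ZV(y)$. The cost of an input is

$$f(x;V)=\min_Z\ \tfrac12\|x-V^*(Z)\|^2+\beta\|Z\|_1. \tag{3}$$

Ordinary bases are the diagonal case. If $V_l$ has row $l$ of $B$ on its diagonal, then (2) is the constraint in (1). Deleting the off-diagonal entries of $Z$ preserves $V^*(Z)$ and does not increase $\|Z\|_1$, so (3) is the usual cost.

The following standard facts show that matrix dictionaries behave like basis sets of size $N$.

**Proposition 2.1.** *Let $V$ be a matrix dictionary of order $N$.*

*(a) Every code satisfies $\|V^*(Z)\|\le\|Z\|_1$. For every $r\ge 1$, some $Z'$ of rank at most $r$ satisfies $\|V^*(Z')-V^*(Z)\|\le\|Z\|_1/\sqrt r$.*

*(b) If $g$ has independent standard Gaussian or uniform $\pm1$ entries, then $P(\|V(g)\|\ge\lambda)\le2Ne^{-\lambda^2/2}$. If $\|V(x)\|\le\beta$, then the zero code is optimal for $x$.*

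*(c) If $x=V^*(Z)+w$ and $\|V(w)\|\le\beta$, then every optimal code $\hat Z$ for $x$ satisfies $\|V^*(\hat Z)-V^*(Z)\|^2\le4\beta\|Z\|_1$.*

*Proof.* By Cauchy–Schwarz and (2), $\|V(y)\|\le\|y\|$, which gives the first claim in (a). For the second, write $Z=\sum_js_ju_ju_j^\top$ with orthonormal $u_j$. Sample $\|Z\|_1\operatorname{sign}(s_j)u_ju_j^\top$ with probability $|s_j|/\|Z\|_1$. The average of $r$ independent samples has expected squared reconstruction error at most $\|Z\|_1^2/r$. (This is Maurey's argument.)

The tail bound in (b) is the matrix series inequality [11] under condition (2). The second claim follows from $\langle x,V^*(Z)\rangle\le\beta\|Z\|_1$.

For (c), comparing the costs of $\hat Z$ and $Z$ gives

$$\tfrac12\|V^*(\hat Z-Z)\|^2\le\operatorname{tr}(\hat Z-Z)V(w)+\beta\|Z\|_1-\beta\|\hat Z\|_1\le2\beta\|Z\|_1.\qquad\square$$

Several approaches to global guarantees have been studied. Under random or semirandom coefficient models, hidden bases can be recovered by clustering or tensor methods [6, 7, 8]. For arbitrary data, the version that counts nonzero coefficients is NP-hard [9], and the approximation scheme of [17] has running time at least exponential in $n$. Bhaskara and Tai [4] allow extra bases and obtain additive error guarantees, at a quadratic cost in sparsity. Bach, Mairal and Ponce [10] obtain convex formulations by removing the bound on the number of bases. For matrix models, with a different normalization, Soh and Chandrasekaran [3] prove local convergence of an alternating method under conditions on a generating model.

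The closest earlier idea is due to Hazan and Ma [5]. They use a sum-of-squares relaxation of a factorization norm to compress batches of inputs without recovering any bases. Their guarantee concerns code length and additive reconstruction error. We obtain an explicit dictionary and a multiplicative guarantee on the objective itself. Section 6 also sharpens their compression bound.

## 3 Learning matrix dictionaries: The moment chain algorithm

Fix an integer $t\ge1$, and put $q=2t$ and $p=q/(q-1)$.

In the Lagrange dual of (3), the dictionary appears only through the norm $\|V(y)\|$. For a dictionary of order $n$, this norm is within a factor $n^{1/q}$ of $(\frac1n\operatorname{tr}V(y)^q)^{1/q}$. We therefore optimize over polynomials that can stand in for $\frac1n\operatorname{tr}V(y)^q$.

A *moment chain* is a sequence of symmetric matrices $Y_j$ on $(\mathbb R^k)^{\otimes j}$, for $0\le j\le t$, satisfying $Y_0=1$ and

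$$0\preceq Y_j\preceq I_k\otimes Y_{j-1},\qquad \sum_{l=1}^k(e_l\otimes I)^\top Y_j(e_l\otimes I)\preceq Y_{j-1}\qquad(1\le j\le t). \tag{4}$$

Its polynomial is $W(y)=(y^{\otimes t})^\top Y_t\,y^{\otimes t}$.

A polynomial of degree at most $q$ is a *sum of squares* (SOS) exactly when it has a positive semidefinite Gram matrix indexed by the monomials of degree at most $t$. This is a semidefinite constraint on its coefficients.

To set the scale of each input, define

$$H(x)=\min_z\ \tfrac12\|x-z\|^2+\beta\|z\|.$$

This equals $\|x\|^2/2$ for $\|x\|\le\beta$, and $\beta\|x\|-\beta^2/2$ otherwise. Proposition 2.1(a) gives $H(x)\le f(x;V)$ for every $V$. Since $\|z\|_1\le\sqrt k\|z\|$, the $k$ coordinate bases have cost at most $\sqrt kH(x)$.

---

**Algorithm 1** Moment chain algorithm

---

1. Set $a_i:=H(x_i)/\beta$ for $i=1,\dots,m$.

2. Over moment chains $Y$, vectors $z_i\in\mathbb R^k$ and scalars $c_i$, solve

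$$\begin{aligned}\text{minimize}\quad&\sum_i\tfrac12\|x_i-z_i\|^2+\beta\Big(\frac{c_i}p+\frac{a_i}q\Big)\\ \text{subject to}\quad&\frac{c_i}p+\frac{a_i}qW(y)-\langle z_i,y\rangle\ \text{ is SOS in }y,\quad i=1,\dots,m.\end{aligned} \tag{5}$$

3. With $\dagger$ denoting the pseudoinverse, return

$$V_l:=\bigoplus_{j=1}^t\begin{pmatrix}0&A_{j,l}\\A_{j,l}^\top&0\end{pmatrix},\qquad\text{where}\quad A_{j,l}:=Y_j^{1/2}\big(e_l\otimes(Y_{j-1}^\dagger)^{1/2}\big).$$

---

Problem (5) is jointly convex in all its variables. It is a semidefinite program of size polynomial in $m$ and $k^t$, and it does not depend on $n$. We describe exact solutions for simplicity. Step 3 needs only feasibility, so any additive optimization error passes unchanged to the final objective.

We first show that Young's inequality has an SOS proof for matrices. The passage from an SOS Hessian to an SOS Taylor remainder follows Helton and Nie [12].

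**Lemma 3.1.** *Let $V$ be a matrix dictionary of order $n$, let $Z$ be a code, and let $a>0$. If $c\ge(n/a)^{1/(q-1)}\|Z\|_p^p$, then*

$$\frac cp+\frac a{qn}\operatorname{tr}V(y)^q-\langle V^*(Z),y\rangle$$

*is SOS in $y$.*

*Proof.* The binary form

$$\psi(u,v)=\sum_{j=0}^{q-2}u^jv^{q-2-j}=\frac{u^{q-1}-v^{q-1}}{u-v}$$

is nonnegative because $q-1$ is odd. A nonnegative binary form is a sum of two squares of forms, so $\psi=\psi_1^2+\psi_2^2$.

For symmetric $M$, let $L_M$ and $R_M$ denote left and right multiplication by $M$ on all $n\times n$ matrices. They commute and are self-adjoint for the Frobenius inner product. For symmetric $D,E$ and $M=D+\theta E$, we therefore have

$$\frac{d^2}{d\theta^2}\operatorname{tr}M^q=q\sum_{j=0}^{q-2}\operatorname{tr}(EM^jEM^{q-2-j})=q\sum_{i=1}^2\|\psi_i(L_M,R_M)E\|_F^2.$$

Fix $D$ and take $E=V(y)-D$. For each $\theta$, the right side is a sum of squares of polynomials in $y$ of degree at most $t$. Integrate their Gram matrices against $(1-\theta)\,d\theta$ on $[0,1]$. Taylor's formula then shows that

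$$\operatorname{tr}V(y)^q-q\operatorname{tr}\big(D^{q-1}V(y)\big)+(q-1)\operatorname{tr}D^q$$

is SOS. Choose the symmetric $D$ with $D^{q-1}=(n/a)Z$, and multiply by $a/(qn)$. Since $\operatorname{tr}D^q=(n/a)^p\|Z\|_p^p$, this proves the claim for the smallest allowed $c$. A larger $c$ adds a nonnegative constant. $\square$

The next lemma passes between dictionaries and chains. Part (b) is a finite version of the Gelfand–Naimark–Segal construction used in noncommutative polynomial optimization [13].

**Lemma 3.2.** *(a) Every matrix dictionary $V$ of order $n$ has a moment chain with $W(y)=\frac1n\operatorname{tr}V(y)^q$.*

*(b) For every moment chain, Step 3 returns a matrix dictionary $V$ of order at most $3k^t$ such that $W(y)\le\|V(y)\|^q$ for all $y$.*

*Proof.* (a) For $u\in(\mathbb R^k)^{\otimes j}$, put

$$V[u]=\sum_{l_1,\dots,l_j}u_{l_1\dots l_j}V_{l_1}\cdots V_{l_j},$$

where the empty product is $I$. Define $Y_j$ by $u^\top Y_ju=\|V[u]\|_F^2/n$. Then $Y_0=1$, $Y_j\succeq0$, and $W$ is as claimed.

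By (2), the block row $(V_1\ \cdots\ V_k)$ and its transpose have norm at most one. Hence, for all matrices $M_l$ and $M$,

$$\Big\|\sum_lV_lM_l\Big\|_F^2\le\sum_l\|M_l\|_F^2,\qquad\sum_l\|V_lM\|_F^2\le\|M\|_F^2.$$

Since $V[\sum_le_l\otimes u_l]=\sum_lV_lV[u_l]$, these give the two upper bounds in (4).

(b) Write $P=(Y_{j-1}^\dagger)^{1/2}$, and let $\Pi$ be the projection onto the range of $Y_{j-1}$. The second condition in (4) gives

$$\sum_lA_{j,l}^\top A_{j,l}\preceq PY_{j-1}P=\Pi\preceq I.$$

Next, $\sum_lA_{j,l}A_{j,l}^\top=Y_j^{1/2}(I\otimes P^2)Y_j^{1/2}$. This has the same nonzero eigenvalues as $(I\otimes P)Y_j(I\otimes P)$, which is at most $I\otimes\Pi$ by the first condition. Thus $V$ satisfies (2). Its order is $\sum_{j=1}^t(k^j+k^{j-1})\le3k^t$.

The first condition in (4) also gives $\ker(I\otimes Y_{j-1})\subseteq\ker Y_j$, so $Y_j^{1/2}(I\otimes\Pi)=Y_j^{1/2}$. With $A_j(y)=\sum_ly_lA_{j,l}$, it follows that

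$$A_j(y)\,Y_{j-1}^{1/2}y^{\otimes(j-1)}=Y_j^{1/2}y^{\otimes j}.$$

Applying this for $j=1,\dots,t$ yields

$$W(y)^{1/2}=\|A_t(y)\cdots A_1(y)\|\le\max_j\|A_j(y)\|^t=\|V(y)\|^t.\qquad\square$$

**Theorem 3.3.** *For every data set and every $\beta>0$, Algorithm 1 returns a matrix dictionary $V$ of order at most $3k^t$ with the following property. For every $n\ge1$ and every matrix dictionary $U$ of order $n$,*

$$\sum_if(x_i;V)\le\Gamma\sum_if(x_i;U),\qquad\Gamma=\big((n+k)\sqrt k\big)^{1/(2t-1)}.$$

*In particular, its objective is at most $\Gamma$ times the global optimum of (1).*

*Proof.* We first bound the cost of $V$ by the value of (5). If $\|V(y)\|\le1$, then $W(y)\le1$ by Lemma 3.2(b). The SOS constraint then gives $\langle z_i,y\rangle\le c_i/p+a_i/q$.

By homogeneity, $V(y)\mapsto\langle z_i,y\rangle$ is a well-defined linear functional of norm at most $c_i/p+a_i/q$. By Hahn–Banach, it extends to all symmetric matrices with the same norm. The extension is represented by a code $Z_i$ with $V^*(Z_i)=z_i$ and $\|Z_i\|_1\le c_i/p+a_i/q$. Thus $f(x_i;V)$ is at most the $i$-th term of (5).

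We now bound the value of (5). Let $\tilde U$ be the direct sum of $U$ and the $k$ coordinate bases. It has order $n+k$, and its costs $f_i=f(x_i;\tilde U)$ satisfy

$$f_i\le f(x_i;U),\qquad\beta a_i\le f_i\le\sqrt k\,\beta a_i.$$

Let $\tilde Z_i$ be an optimal code for $x_i$ under $\tilde U$. Write $f_i=E_i+\beta R_i$, where $E_i$ is the reconstruction term and $R_i=\|\tilde Z_i\|_1\le\sqrt k\,a_i$. Then

$$\Big(\frac{n+k}{a_i}\Big)^{1/(q-1)}\|\tilde Z_i\|_p^p\le R_i\Big(\frac{(n+k)R_i}{a_i}\Big)^{1/(q-1)}\le\Gamma R_i.$$

By Lemmas 3.1 and 3.2(a), the chain of $\tilde U$ is feasible together with $z_i=\tilde U^*(\tilde Z_i)$ and $c_i=\Gamma R_i$. The $i$-th term of its objective is at most

$$E_i+\frac{\Gamma\beta R_i}p+\frac{f_i}q=\Big(1+\frac1q\Big)E_i+\Big(\frac\Gamma p+\frac1q\Big)\beta R_i\le\Gamma f_i.$$

The last step uses $\Gamma\ge1+1/q$, which holds because $(n+k)\sqrt k>e$. Summing over $i$ completes the proof. $\square$

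If $n$ is polynomial in $k$, then $t=O(1/\delta)$ gives $\Gamma\le k^\delta$, and $t=O(\epsilon^{-1}\log k)$ gives $\Gamma\le1+\epsilon$.

The lemmas also give a guarantee for each individual input. Suppose that every $x_i$ equals $Bs_i$ with $\|s_i\|_1\le R$. Then the constraints in (5) are feasible with $z_i=x_i$ and $a_i=c_i=n^{1/q}R$. Any feasible chain yields exact codes of norm at most $n^{1/q}R$. For $r$-sparse coefficient vectors of unit norm, we can take $R=\sqrt r$. Proposition 2.1(a) then gives error $\epsilon$ with rank $\lceil rn^{1/t}/\epsilon^2\rceil$, which is linear in $r$.

## 4 Generalizing to new inputs

A dictionary of order at least $m$ could memorize the training set. The order in Theorem 3.3 does not depend on $m$, so the guarantee transfers to new inputs.

**Theorem 4.1.** *Let $\mathcal D$ be any distribution on the unit sphere, let $\beta,\epsilon\in(0,1]$, and fix $n$. Run Algorithm 1 on*

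$$m\ge C\,k^{2t+1}(\beta\epsilon)^{-2}\log\frac2{\beta\epsilon}$$

*independent samples, where $C$ is an absolute constant. With probability at least $0.99$,*

$$\mathbb E_{\mathcal D}f(x;V)\le(1+\epsilon)\,\Gamma\min_{U\text{ of order }n}\mathbb E_{\mathcal D}f(x;U).$$

*Proof.* Let $N\le3k^t$ be the order of the output. Dictionaries of order $N$ form the unit ball of the norm $\|\sum_lV_l^2\|^{1/2}$, in dimension at most $kN^2$. This ball has an $\eta$-net of size at most $(3/\eta)^{kN^2}$.

An optimal code for a unit input has $\|Z\|_1\le1/(2\beta)$ and residual norm at most one. Moving the dictionary by $\eta\le\beta$ moves the reconstruction of this code by at most $\eta/(2\beta)$. It therefore changes $f$ by at most $\eta/\beta$.

Take $\eta=\epsilon\beta^2/12$. Since $0\le f\le1/2$, Hoeffding's inequality and a union bound apply. With probability $0.99$, empirical and expected costs differ by at most $\epsilon\beta/4$ for all dictionaries of order $N$, and also for one fixed optimal $U$. Theorem 3.3 gives

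$$\mathbb Ef(x;V)\le\Gamma\big(\mathbb Ef(x;U)+\epsilon\beta/2\big).$$

Finally, $f(x;U)\ge H(x)\ge\beta/2$ on the unit sphere. $\square$

## 5 Lower bounds

A *statistical query* algorithm [14] accesses $\mathcal D$ by choosing functions $\phi:\mathbb R^k\to[-1,1]$. For each one, it receives $\mathbb E_{\mathcal D}\phi$ up to an adversarial error $\tau$, called the tolerance. Its computation is otherwise unrestricted.

### 5.1 Sparse inputs that resemble white noise

We hide a linear code in each of $r$ blocks of coordinates. The analysis uses the Fourier variance method of Blum et al. [18].

**Theorem 5.1.** *Let $d\ge1$, $h\ge4d$ and $r\ge d$ be integers with $k=rh\ge8$. There is a family of distributions on the unit sphere, each having $n\le4r(eh/4d)^{4d}$ bases such that every input is $r^{-1/2}$ times a sum of $r$ of them, for which the following holds.*

*Suppose that an algorithm makes $Q$ queries of tolerance $\tau\le1/4$, where $(Q+1)/\tau^2\le k^{d/2}/10$. Then for some member of the family and some valid answers, with probability at least $0.9$:*

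*(a) If the output is a matrix dictionary of order at most $N$, and $\beta=\sqrt{2\log(8N)/k}$, its expected cost is at least $\sqrt{h/(32\log(8N))}$ times that of the true bases.*

*(b) If the output is a decoder with at most $2^{k/4}$ possible reconstructions, its error exceeds $1/2$ on at least half of the inputs.*

*Proof.* **The family.** Let $X=(eh/4d)^{4d}$, and choose the integer $\nu$ with $X\le2^{\nu-1}<2X$. A set of size $h$ has fewer than $X$ nonempty subsets of size at most $4d$. By a union bound over a random choice, there are $g_1,\dots,g_h\in\mathbb F_2^{\nu-1}$ such that no nonempty set of at most $4d$ of them sums to zero. Append one coordinate, equal to $1$ for $g_1$ and to $0$ for the others.

Divide the $k$ coordinates into $r$ blocks of size $h$. In each block, independently draw a uniform $w\in\mathbb F_2^\nu$ and write $((-1)^{\langle g_j,w\rangle})_{j=1}^h$. A member of the family applies a fixed permutation $\pi$ and fixed signs $\sigma\in\{\pm1\}^k$ to the coordinates, and divides by $\sqrt k$. Taking one normalized basis for each block and each $w$ gives $n=r2^\nu<4rX$ bases with the stated property.

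**A single query.** For $S\subseteq\{1,\dots,k\}$, let $\chi_S$ be the product of the signs in $S$. Before $\pi$ and $\sigma$ are applied, $\chi_S$ has mean one if the vectors $g_j$ selected by $S$ sum to zero in every block. Otherwise it has mean zero. The sets with mean one form a linear code $\mathcal C$ of minimum distance greater than $4d$. None contains the first coordinate of a block. Every nonempty member thus has a size $v$ with $d\le v\le k-d$.

From each member of size $v$, form all sets obtained by removing $d$ elements and adding $d$ others. There are

$$\binom vd\binom{k-v}d\ge\Big(\frac k{2d}\Big)^d\ge k^{d/2}$$

of these, since $k\ge4d^2$. By the minimum distance, different members give disjoint collections. Hence $P_\pi(S\in\pi\mathcal C)\le k^{-d/2}$ for every nonempty $S$.

Let $\mathcal U$ be uniform on $\{\pm k^{-1/2}\}^k$, and let $\hat\phi$ denote Fourier coefficients under $\mathcal U$. Then

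$$\mathbb E_{\mathcal D}\phi-\mathbb E_{\mathcal U}\phi=\sum_{\emptyset\ne S\in\pi\mathcal C}\hat\phi(S)\chi_S(\sigma).$$

For uniform $\pi$ and $\sigma$, orthogonality and Parseval's identity bound the mean square of this difference by $k^{-d/2}$. Its absolute value therefore exceeds $\tau$ with probability at most $k^{-d/2}/\tau^2$.

**The algorithm.** Fix the algorithm's random choices, and answer each query by its mean under $\mathcal U$. This determines $Q$ queries and an output. We add one test $\phi_0$ that depends on the output.

In case (a), let $\phi_0$ indicate that $\|V(x)\|\le\beta$. Proposition 2.1(b) gives $\mathbb E_{\mathcal U}\phi_0\ge3/4$.

In case (b), let $\phi_0$ indicate that $x$ is farther than $1/2$ from every possible reconstruction. A unit vector within $1/2$ of $z$ has inner product at least $\sqrt3/2$ with $z/\|z\|$. Hoeffding's inequality gives $\mathbb E_{\mathcal U}\phi_0\ge1-2^{k/4}e^{-3k/8}\ge3/4$.

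With probability at least $0.9$ over $(\pi,\sigma)$, all $Q+1$ means under $\mathcal D$ are within $\tau$ of those under $\mathcal U$. The answers are then valid, and $\mathbb E_{\mathcal D}\phi_0\ge1/2$. This gives (b). In case (a), at least half of the inputs have cost $1/2$, whereas the true bases have cost at most $\beta\sqrt r=\sqrt{2\log(8N)/h}$. This gives (a).

Averaging over the algorithm's random choices yields one member of the family for which the conclusion holds with probability at least $0.9$. $\square$

### 5.2 Total time for learning dictionaries

Fix $d$, and take $k=h^{4d}$ with $h\to\infty$. Then $n\le k^2$. If $\log N=k^{o(1)}$, the ratio in Theorem 5.1(a) is $k^{1/(8d)-o(1)}$. For fixed $\delta<1/8$, reaching the ratio $k^\delta$ therefore requires

$$(Q+1)/\tau^2\ge k^{\Omega(1/\delta)}.$$

Similarly, take $h$ to be a sufficiently large power of $\log k$, and $d=\lfloor\log k/(4\log h)\rfloor$. A constant ratio with quasi-polynomial $N$ then requires $(Q+1)/\tau^2\ge k^{\Omega(\log k/\log\log k)}$. Both bounds also apply to algorithms that output ordinary bases.

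Algorithm 1 can be run in the same model. For a fixed unit input, minimizing its term in (5) over $(z,c)$ gives a convex function of the chain. This function takes values in $[0,1]$, since $z=0$, $c=0$ is feasible. The expectation of such a function over a convex body of dimension $M$ can be minimized to accuracy $\eta$ using $\operatorname{poly}(M/\eta)$ queries of inverse polynomial tolerance [15].

The proof of Theorem 3.3 bounds each input separately, so it applies to expectations. For unit inputs, with $n$ and $1/\beta$ polynomial in $k$, the ratio $k^\delta$ is thus attained with $(Q+1)/\tau^2\le k^{O(1/\delta)}$.

## 6 Application to compression

With known bases, naming $r$ active bases out of $n$ takes $O(r\log(en/r))$ bits. We show that, at fixed accuracy, a code of this length can be learned without finding the bases.

For coefficients of $L_1$ norm $R$ and suitably normalized bases, Hazan and Ma [5] obtain code length $\tilde O(R^2n^{1/t}/\epsilon^2)$, with an exponent $O(t^2)$ in the running time. The following bound replaces $n$ by $n/r$, has no logarithmic factors in the dimension, and has exponent $O(t)$. It therefore remains informative when a small constant fraction of the bases is active.

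**Theorem 6.1.** *Let $\mathcal D$ be any distribution on the unit ball. Given $1\le r\le n$, $R\ge1$, $t\ge1$ and $\epsilon\in(0,1/2]$, put*

$$\Delta=\min_B\ \mathbb E_{\mathcal D}\operatorname{dist}\big(x,\{Bs:\|s\|_1\le R,\ \|s\|\le R/\sqrt r\}\big),$$

*where $B$ ranges over sets of $n$ bases of norm at most one. From $O(tk^{2t}\epsilon^{-2}\log k)$ samples, one can learn an encoder and a decoder, sharing a random matrix, that use*

$$O\big(R^2\,t\,(n/r)^{1/t}\epsilon^{-2}\log(1/\epsilon)\big)$$

*bits per input. With probability $0.99$ over the samples, the reconstruction satisfies $\mathbb E\|\hat x-x\|\le3\Delta+\epsilon$. Learning, encoding and decoding take time polynomial in $k^t$, $1/\epsilon$ and the code length.*

*Proof.* **Learning.** Set $\rho=R(n/r)^{1/q}$. For $Y\succeq0$ on $(\mathbb R^k)^{\otimes t}$, let $W_Y(y)=(y^{\otimes t})^\top Yy^{\otimes t}$ and

$$K_Y=\{z:\ \rho/p+\rho W_Y(y)/q-\langle z,y\rangle\text{ is SOS}\}.$$

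This set is closed, convex and symmetric, and it contains zero. Rescaling $y$ in the defining inequality gives

$$|\langle z,y\rangle|\le\rho W_Y(y)^{1/q}\qquad(z\in K_Y). \tag{6}$$

Let $g$ be standard Gaussian. Minimize $\sum_i\|x_i-z_i\|$ subject to

$$Y\succeq0,\qquad\operatorname{tr}Y\le1,\qquad\mathbb EW_Y(g)\le q^t,\qquad z_i\in K_Y.$$

This is a semidefinite program. For any $B$, the matrix $Y_B=\frac1n\sum_jb_j^{\otimes t}(b_j^{\otimes t})^\top$ satisfies the first three constraints. If $\|s\|_1\le R$ and $\|s\|\le R/\sqrt r$, interpolation gives

$$\|s\|_p\le\|s\|_1^{1-2/q}\|s\|^{2/q}\le Rr^{-1/q}.$$

Lemma 3.1, with $a=c=\rho$, then shows that $Bs\in K_{Y_B}$.

Round the entries of the optimal $Y$ symmetrically to multiples of $k^{-2t}$, and add $k^{-t}I$. The result $\hat Y$ satisfies $Y\preceq\hat Y\preceq Y+2k^{-t}I$. Hence $K:=K_{\hat Y}$ contains $K_Y$. Since $\mathbb E\|g\|^q\le(k+q)^t\le(kq)^t$, we have $\mathbb EW_{\hat Y}(g)\le3q^t$. By (6) and Jensen's inequality,

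$$\mathbb E\sup_{z\in K}|\langle g,z\rangle|\le\rho\sqrt{3q}. \tag{7}$$

There are at most $(2k^{2t}+1)^{k^{2t}}$ possible matrices $\hat Y$, and all the distances involved lie in $[0,1]$. Apply Hoeffding's inequality to each such matrix and to an optimal $B$. With probability $0.99$, we obtain $\mathbb E_{\mathcal D}\operatorname{dist}(x,K)\le\Delta+\epsilon/6$.

**Encoding.** Let $G$ be an $L\times k$ matrix with independent $N(0,1/L)$ entries. If $\|Gx\|>2$, set $u=0$. Otherwise obtain $u$ by rounding each entry of $Gx$ to a multiple of $\epsilon/(8\sqrt L)$.

The resulting $L$ integers have mean square $O(\epsilon^{-2})$. By concavity of the logarithm, a standard prefix code stores them in $O(L\log(1/\epsilon))$ bits. Chebyshev's inequality gives $P(\|Gx\|>2)\le1/L$, so Cauchy–Schwarz yields

$$\mathbb E\|u-Gx\|\le\epsilon/8+L^{-1/2}.$$

**Decoding.** Return a point $\hat x\in K$ minimizing $\|G\hat x-u\|$. If $z$ is the point of $K$ nearest to $x$, then

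$$\|G(\hat x-z)\|\le2\|Gz-u\|\le2\|G(z-x)\|+2\|Gx-u\|.$$

The matrix deviation inequality [16] states that, for every bounded set $T$,

$$\mathbb E\sup_{w\in T}\big|\|Gw\|-\|w\|\big|\le CL^{-1/2}\,\mathbb E\sup_{w\in T}|\langle g,w\rangle|,$$

with an absolute constant $C$. Apply it to $T=K-K$, and use (7) and $\mathbb E\|G(z-x)\|\le\|z-x\|$. This gives

$$\mathbb E_G\|\hat x-x\|\le3\operatorname{dist}(x,K)+\epsilon/4+2L^{-1/2}+2C\rho\sqrt{3q/L}.$$

Take $L$ to be a sufficiently large constant multiple of $\rho^2q/\epsilon^2$, and average over $x$. $\square$

For $r$-sparse coefficient vectors of norm at most one, take $R=\sqrt r$ and $t=\lceil\log(en/r)\rceil$. At fixed $\epsilon$, the code length is $O(r\log(en/r))$ and the exponent of $k$ in the running time is $O(\log(en/r))$.

This exponent is also necessary for statistical query algorithms. In Theorem 5.1, set $h=4dA$ for a large constant $A$, so that $d=\Theta(\log(n/r))$. Theorem 6.1 then uses $O(k\log A/A)$ bits at any fixed accuracy. By Theorem 5.1(b), reaching even $k/4$ bits, with error at most $1/2$ on more than half of the inputs, requires $(Q+1)/\tau^2\ge k^{\Omega(\log(n/r))}$.

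## 7 Conclusion

In this paper, we replaced alternating minimization by a single convex problem and showed that its solution yields a sparse coding model with matrix-valued codes. On arbitrary data, this model competes with any polynomial number of ordinary bases, within a factor $k^\delta$ in polynomial time and within $1+\epsilon$ in quasi-polynomial time. The first trade-off is optimal for statistical query algorithms, up to a constant in the exponent.

The learned model is larger than the model it competes with, and we make no claim that the semidefinite program is practical at image scale. We have also not shown how to convert its solution into ordinary bases. Whether a polynomial-time algorithm can attain the factor $k^\delta$, for every $\delta>0$, with polynomially many ordinary bases remains open.
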